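# One Discriminator per Particle: What Adversarial Likelihood-Free Inference Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Likelihood-Free Inference (ALFI) replaces the likelihood of a black-box generator by the one-dimensional density of a discriminator's output, and it retrains the discriminator against $n$ Metropolis–Hastings particles. For a Gaussian location generator in dimension $d\ge2$, no fixed discriminator that meets ALFI's distributional assumption gives the posterior. This paper asks whether a moving discriminator can. If the particles share it, every training rule inflates the posterior variance by a factor of at least $nd/(n+d+1)$ in the small-step limit. An explicit rule attains $(nd+2)/(n+d+1)$, and ALFI's Wasserstein loss gives about $2d$ for large $n$. If each particle has its own discriminator, trained with a rank loss, the answer is positive. In curved exponential families, one scalar output then carries the exact $d$-dimensional gradient of the log-likelihood, and the chain converges to the posterior.

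## 1 Introduction

A discriminator that separates one observation $x_{obs}\in\mathbb R^q$ from simulated data can also serve as a scalar summary statistic. Kim et al. [1] build ALFI on this idea. Let $X\sim p(\cdot|\theta)$ be the generator output at $\theta\in\Theta\subseteq\mathbb R^d$, and let $D_\phi$ be the discriminator. ALFI replaces the likelihood $L(\theta)=p(x_{obs}|\theta)$ by

$$L_\phi(\theta)=\text{the density of }D_\phi(X)\text{ at }D_\phi(x_{obs}).$$

An encoder fits this density by a beta or Gaussian law, and $n$ particles move with acceptance probability $\min\{1,L_\phi(\theta')/L_\phi(\theta)\}$. The discriminator is then retrained against the simulations of all the particles.

Theorem 1 of [1] asserts $L_\phi=L$ when $D_\phi$ is at uniform distance less than $1/2$ from the optimal discriminator. For a generator with a positive density, that optimum equals one at $x_{obs}$ and zero almost everywhere, so no continuous network meets the hypothesis. The convergence of ALFI therefore needs another explanation.

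Retraining suggests one. A scalar output may constrain only one direction of $\theta$, but the discriminator turns toward whichever direction the particles escape in. We call a discriminator *shared* if it serves several particles, and *private* if it serves one. Our question is the following.

> Can the particles follow the true posterior although every surrogate $L_\phi$ that they use is wrong, and how many particles can one discriminator serve?

Like the theory in [1], our analysis is at the population level. We do not bound the number of simulations needed for training.

## 2 Previous Research

**Learned Summaries:** Fearnhead and Prangle [2] use one summary per parameter to preserve the posterior mean. Neural methods learn a vector that is approximately sufficient [3, 4]. Score compression [5, 6] keeps the local information in $d$ statistics, or in one statistic for a chosen direction of $\theta$.

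**Classifier Likelihoods:** The closest exact result is that of Cranmer, Pavez and Louppe [7]. A scalar preserves the likelihood ratio of $\theta$ and $\theta'$ if it is a monotone function of that ratio, and it is learned from simulations at both parameters. Kaji and Ročková [8] retrain a classifier of real against simulated samples inside Metropolis–Hastings, and use its odds as a density ratio. Our discriminator estimates no density ratio. It is trained on one observation and one parameter value, and it is exact to first order in all $d$ directions at once.

**Halfspace Depth:** By Dupin's theorem, if a halfspace has the least probability among those containing a point, then the point is the barycenter of its boundary. See Hassairi and Regaieg [9], and Proposition 29 in the arXiv version of [10]. This fact and the classical formula for differentiating a probability [11] are the geometric input to Section 4. To our knowledge, their consequence for the likelihood is new, as are Theorems 1 and 2.

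**Perturbed Chains:** General perturbation bounds divide the kernel error by the convergence rate [12]. Here both are of order $\epsilon^2$ at step size $\epsilon$, so we use a Dirichlet form argument instead. Lin, Liu and Smith [13] show, for graphical models, that errors up to about the square root of the convergence rate can be tolerated. We use an effect of the same kind as a tool.

## 3 Preliminary: Problems of a Shared Discriminator

This section uses the generator $X\sim\mathcal N(\theta,I_d)$, with $x_{obs}=0$ and a flat prior on $\mathbb R^d$. The posterior is $\mathcal N(0,I_d)$, and the encoder is assumed to be exact.

### 3.1 Flat Direction Problem

The convergence theorem of [1] assumes that a monotone transform $T=h\circ D_\phi$ of the output is beta or Gaussian for every $\theta$. This determines the form of the discriminator. For related rigidity results on bijections, see [14].

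**Proposition 1** (*Admissible Discriminators Are Affine*). *Let $T:\mathbb R^d\to\mathbb R$ be measurable, and let $O\subseteq\mathbb R^d$ be open and nonempty.*

*(i) If $T(X)$ is a nondegenerate Gaussian for every $\theta\in O$, then $T$ is affine almost everywhere.*

*(ii) $T(X)$ cannot be beta distributed for every $\theta\in O$.*

An admissible continuous discriminator is thus described by a unit vector $w$, and $L_w(\theta)\propto e^{-(w\cdot\theta)^2/2}$. This surrogate is constant in $d-1$ directions. Only the motion of $w$ can confine the particles.

### 3.2 Particle Dynamics

A *rule* chooses $w$ before each step, as any function of the past and of auxiliary randomness. This covers every loss, optimizer and retraining schedule. Given $w$, the particles make independent Metropolis steps for $L_w$, with proposal increments $\mathcal N(0,\epsilon^2I)$.

Let $Z$ be the $d\times n$ matrix whose columns are the particles. The usual small-step scaling [15], with time $\epsilon^2/2$ per step, leads to the diffusion

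$$dZ_t=-w_tw_t^\top Z_t\,dt+\sqrt2\,dB_t,\tag{1}$$

where $w_t$ is progressively measurable. We define the *variance inflation* by

$$V=\liminf_{T\to\infty}\frac1T\int_0^T\frac{\mathbb E\|Z_t\|_F^2}{nd}\,dt ,$$

with a sum in place of the integral for the discrete chain. Posterior samples have $V=1$.

### 3.3 Variance Inflation Problem

Theorem 1 determines the best possible inflation to within $2/(n+d+1)$. The proofs for this section are in Appendix A.

**Theorem 1** (*Price of Sharing*).

*(i) Under every rule, the diffusion (1) satisfies*

$$V\ge\frac{nd}{n+d+1}.$$

*For $\epsilon\le1$, the discrete chain satisfies $V\ge nd/(n+d+1)-C_{n,d}\,\epsilon$, where $C_{n,d}$ does not depend on the rule.*

*(ii) Let $w_t$ be a leading eigenvector of $Z_tZ_t^\top$. Then (1) has a stationary solution with density proportional to $\exp(-\|Z\|_{op}^2/2)$, and this solution has*

$$V=\frac{nd+2}{n+d+1}.$$

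**Remark.** The best inflation has order $\min(n,d)$, and the lower bound exceeds one whenever $(n-1)(d-1)>2$. For $n=1$, the density in (ii) is the posterior. We do not know whether (ii) is exactly optimal in general.

ALFI uses the Wasserstein loss. Its optimum among affine 1-Lipschitz discriminators is $w=-\bar\theta/|\bar\theta|$, where $\bar\theta$ is the particle mean.

**Theorem 2** (*Inflation Under the Wasserstein Loss*). *Run (1) with $w_t=-\bar\theta_t/|\bar\theta_t|$, starting from independent posterior samples. Then $\sqrt n\,\bar\theta_t$ is a stationary standard Ornstein–Uhlenbeck process, and*

$$V=\frac1n+\Big(1-\frac1n\Big)\kappa_d,\qquad 2d-5+\frac{16}{d+3}\le\kappa_d\le2d-1,$$

*where $\kappa_d$ depends only on $d$.*

**Remark.** The particle mean has the same law as the mean of $n$ independent posterior samples, so it does not reveal the defect. The direction $w_t$ has the same stationary law for every $n$, so adding particles does not make the discriminator converge.

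## 4 Adversarial Inference with a Private Discriminator

Both theorems allow exactness at $n=1$. This section shows that the exactness extends well beyond Gaussian generators, provided that the loss is changed.

Let $\Theta$ be compact and convex with nonempty interior, and give it the uniform prior. Write $p(x|\theta)=\rho(x)e^{\ell(x,\theta)}$. We assume that $\rho$ is continuous with $\rho(x_{obs})>0$, and that $\ell$ and its first two $\theta$-derivatives are jointly continuous. The Fisher score is $s_\theta(x)=\nabla_\theta\ell(x,\theta)$. We treat two settings.

- **(N) General networks.** The function $\rho$ has compact support. The discriminator $D_\phi(x)$ is $C^1$ in $(\phi,x)$, with $\phi$ in an open subset of $\mathbb R^P$.
- **(E) Curved exponential families.** Here $\ell=\eta(\theta)\cdot x-A(\theta)$, and $p(x|\theta)\le Ce^{-c|x|}$ uniformly on $\Theta$. The discriminator is $D_w(x)=w\cdot x$, with $\phi=w\ne0$.

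Neither $\rho$ nor $\ell$ is known to the algorithm. A final sigmoid would change no ratio below, so we omit it.

### 4.1 Likelihood Estimation

Let $\Gamma_\phi=\{x\in\operatorname{supp}\rho:D_\phi(x)=D_\phi(x_{obs})\}$. We call $\phi$ *regular* if $\nabla_xD_\phi\neq0$ on $\Gamma_\phi$, which always holds in (E). For regular $\phi$, with $\sigma$ denoting surface measure,

$$L_\phi(\theta)=\int_{\Gamma_\phi}\frac{p(x|\theta)}{|\nabla_xD_\phi(x)|}\,d\sigma(x)>0.\tag{2}$$

Let $\nu_{\phi,\theta}$ be the probability measure obtained by normalizing this integrand. We train the discriminator on the *rank loss*

$$R_\theta(\phi)=\mathbb P_\theta\big(D_\phi(X)\ge D_\phi(x_{obs})\big),$$

the probability that a simulation looks at least as real as the observation. In (E), its minimum is the halfspace depth of $x_{obs}$.

Theorem 3 expresses the error in the likelihood gradient through the training gradient of the discriminator. The proofs for Sections 4.1 and 4.2 are in Appendix B.

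**Theorem 3** (*Gradient Identity*). *Assume (N) or (E), let $\phi$ be regular, and put $G_\phi=\log L_\phi-\log L$. For any $\theta$ and any $d\times P$ matrix $M$, let $r(x)=s_\theta(x)-M\nabla_\phi D_\phi(x)$. Then*

$$\nabla_\theta G_\phi(\theta)=\frac{M\,\nabla_\phi R_\theta(\phi)}{L_\phi(\theta)}+\int\big(r(x)-r(x_{obs})\big)\,d\nu_{\phi,\theta}(x).\tag{3}$$

*Moreover, $\|\nabla_\theta^2G_\phi\|_{op}\le K$ on $\Theta$, with $K$ independent of $\phi$.*

At a regular stationary point of the rank loss, the gradient error is therefore at most $\inf_M\sup_{\Gamma_\phi}|r-r(x_{obs})|$. It vanishes if the Fisher score is an affine function of the last-layer features. The matrix $M$ never has to be estimated.

**Corollary 1** (*Exact Gradient*). *In (E), the loss $R_\theta$ has a minimizer, and every stationary point $w$ of $R_\theta$ satisfies*

$$\nabla_\theta\log L_w(\theta)=\nabla_\theta\log p(x_{obs}|\theta),$$

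*where $w$ is held fixed in the derivative. If the Jacobian of $\eta$ at $\theta$ has rank $q$, then no other $w$ satisfies this identity.*

The usual adversarial losses do not have this property.

**Proposition 2** (*Concave Losses Are Inexact*). *Let $q=d\ge2$. Let $a,b:\mathbb R\to\mathbb R$ be concave and $C^1$, with $|b'|$ of at most exponential growth. Consider the maximization of*

$$J_p(w,c)=a(w\cdot x_{obs}+c)+\int b(w\cdot x+c)\,p(x)\,dx$$

*over a convex set. Suppose that $(w,c)$, with $w\neq0$, is a maximizer when $p$ is standard Gaussian. Then there is a generator $p(x|\theta)\propto\rho(x)e^{\theta\cdot x}$ of type (E) for which $(w,c)$ is a maximizer at $\theta=0$, but $\nabla G_w(0)\ne0$.*

**Remark.** For $x_{obs}\neq0$, this covers the vanilla GAN loss on the logit scale, and the Wasserstein loss with $|w|\le1$.

### 4.2 Acceptance Ratio

In (E), the error of a finite move has a known sign.

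**Corollary 2** (*Two Discriminators Bracket the Ratio*). *In (E), let $w$ and $w'$ be stationary for $R_\theta$ and $R_{\theta'}$, respectively. Then*

$$\frac{L_{w'}(\theta')}{L_{w'}(\theta)}\le\frac{p(x_{obs}|\theta')}{p(x_{obs}|\theta)}\le\frac{L_w(\theta')}{L_w(\theta)},$$

*and each bound is accurate to a factor $e^{K|\theta'-\theta|^2/2}$. Consequently,*

$$\frac{p(x_{obs}|\theta')}{p(x_{obs}|\theta)}=\inf\prod_{j=0}^{k-1}\frac{L_{w_j}(\theta_{j+1})}{L_{w_j}(\theta_j)},\tag{4}$$

*where the infimum is over finite sequences $\theta=\theta_0,\dots,\theta_k=\theta'$ in $\Theta$, with $w_j$ stationary for $R_{\theta_j}$.*

Eq. (4) is a valid replacement for the identity $L_\phi=L$ of [1]. One-dimensional output densities do determine the likelihood up to a constant, if the discriminator follows the parameter.

### 4.3 Algorithm

Each particle starts from the prior and repeats the following steps independently of the others.

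1. Train a regular discriminator $\phi_t$ on the rank loss $R_{\theta_t}$.
2. Fit an encoder to the law of $D_{\phi_t}(X)$, which gives a positive estimate $\hat L_t$ of $L_{\phi_t}$.
3. Propose $\theta'=\theta_t+\epsilon_t\xi_t$ with a fresh $\xi_t\sim\mathcal N(0,I)$.
4. Reject if $\theta'\notin\Theta$. Otherwise, accept with probability $\min\{1,\hat L_t(\theta')/\hat L_t(\theta_t)\}$.

Steps 1 and 2 may depend on the whole past.

### 4.4 Convergence of the Inhomogeneous Chain

**Theorem 4.** *Assume (N) or (E), and let $\epsilon_t\in(0,1]$ and $\tau_t\in[0,1]$ be deterministic. Suppose that, almost surely, $|\nabla G_{\phi_t}(\theta_t)|\le\tau_t$ and $\log(\hat L_t/L_{\phi_t})$ is $\tau_t$-Lipschitz. Let $\mu_t$ be the law of $\theta_t$, and let $\pi$ be the posterior.*

*(i) If $\epsilon_t=\epsilon$ and $\tau_t=\tau$, then*

$$\|\mu_t-\pi\|_{TV}\le C\big(e^{-c\epsilon^2t}+\epsilon+\tau\big),$$

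*where $c,C>0$ depend only on the generator, $\Theta$ and $x_{obs}$.*

*(ii) If $\epsilon_t,\tau_t\to0$ and $\sum_t\epsilon_t^2=\infty$, then $\|\mu_t-\pi\|_{TV}\to0$.*

*In (E), an exact encoder and any stationary points of the rank loss give $\tau_t=0$.*

**Remark.** See Appendix C for the proof. The discriminators need not converge, be unique, or depend continuously on $\theta$. In (N), Eq. (3) bounds the gradient error, but we do not claim that regular stationary points always exist.

## 5 Examples

### 5.1 Shared Discriminator

Kim et al. run 100 simulations per iteration. For $n=100$, Theorems 1 and 2 give the following ranges for the variance inflation in (1).

| $d$ | Best shared rule | Shared, Wasserstein loss | Private |
|---|---|---|---|
| 2 | 1.94 to 1.97 | 2.18 to 2.98 | 1 |
| 10 | 9.00 to 9.03 | 16.07 to 18.82 | 1 |
| 100 | 49.75 to 49.77 | 193.21 to 197.02 | 1 |

### 5.2 Simulators with Gaussian Noise

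Let $X=m(\theta)+\Sigma^{1/2}u$ with $u\sim\mathcal N(0,I)$. Here $m$ is any $C^2$ black box, such as the solution map of a differential equation, and $\Sigma\succ0$ is fixed and unknown. This generator has type (E). The rank loss is minimized by $w\propto\Sigma^{-1}(x_{obs}-m(\theta))$, or by any $w$ if that vector vanishes.

The output $w\cdot X$ is exactly Gaussian, so ALFI's Gaussian encoder is well specified. Theorem 4 then applies for all $q$ and $d$, including multimodal posteriors. For other exponential families, the encoder must be a more flexible one-dimensional density model.

## 6 Conclusions

This paper has three main findings. First, the least variance inflation that a shared discriminator can achieve in the Gaussian model lies between $nd/(n+d+1)$ and $(nd+2)/(n+d+1)$. Second, the Wasserstein loss gives the correct law for the particle mean, but inflates the variance by about $2d$ for large $n$. Third, a private discriminator trained on the rank loss gives the exact likelihood gradient in curved exponential families, and the resulting chain converges to the posterior.

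## Broader Impact

A calibration method can locate a parameter well and still misstate its uncertainty. The spread of particles that share a discriminator should therefore not be reported as a credible region. Private discriminators require more training, and their simulation cost remains to be determined.

## Appendix A: Shared Discriminator

### A.1 Proof of Proposition 1

Fix $\theta_0\in O$. For $f\in L^2(\mathcal N(\theta_0,I))$, put

$$\mathcal Gf(z)=(2\pi)^{-d/2}\int f(x)\,e^{-(x-z)\cdot(x-z)/2}\,dx,\qquad z\in\mathbb C^d.$$

This function is entire. The map $\mathcal G$ is injective and fixes affine functions, and $|\mathcal Gf(z)|\le\|f\|_\infty e^{|\operatorname{Im}z|^2/2}$.

(i) Let $m=\mathcal GT$ and $v=\mathcal G(T^2)-m^2$. For real $\lambda$, the identity $\mathcal G(e^{i\lambda T})=e^{i\lambda m-\lambda^2v/2}$ holds on $O$, and hence on $\mathbb C^d$. Therefore

$$\lambda^2\operatorname{Re}v+2\lambda\operatorname{Im}m+|\operatorname{Im}z|^2\ge0\qquad\text{for all }\lambda\in\mathbb R.$$

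It follows that $\operatorname{Re}v\ge0$, so $v$ is constant by Liouville's theorem. The discriminant gives $(\operatorname{Im}m)^2\le v|\operatorname{Im}z|^2$. A harmonic function of linear growth is affine, so $m$ is affine. By injectivity, $T=m$ almost everywhere.

(ii) Let the beta parameters at $\theta,\theta'\in O$ be $(\alpha,\beta)$ and $(\alpha',\beta')$. The likelihood ratio of $T(X)$ is a conditional expectation of the Gaussian likelihood ratio, so all its moments are finite. Finiteness of the $k$-th moment requires $\alpha+k(\alpha'-\alpha)>0$. Thus $\alpha'\ge\alpha$, and $\alpha'=\alpha$ by symmetry. Likewise $\beta'=\beta$. Then $\mathcal GT$ is constant, so $T$ is constant almost everywhere, a contradiction. ∎

### A.2 Proof of Theorem 1

Put $N=nd$, $S=ZZ^\top$, $F=\operatorname{tr}S$ and $H=\operatorname{tr}S^2$. The generator of (1) is $\mathcal L_w=\Delta-\langle ww^\top Z,\nabla\rangle$. We have $\nabla H=4SZ$, and

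$$\operatorname{div}(SZ)=\sum_{i,a}\Big(\sum_jZ_{ja}^2+Z_{ia}^2+\sum_bZ_{ib}^2\Big)=(d+1+n)F.$$

Hence

$$\mathcal L_wF=2N-2w^\top Sw,\qquad \mathcal L_wH=4(n+d+1)F-4|Sw|^2.\tag{5}$$

**Part (i), diffusion.** Let $f=\|S-2NI\|_F^2=H-4NF+4N^2d$ and $\Psi=4(n+d+1)F-4N^2$. By (5), every unit vector $w$ satisfies

$$\mathcal L_wf=\Psi-4|Sw-Nw|^2\le\Psi.$$

Let $u_0$ be the maximum of $f$ on the compact set $\{\Psi\le0\}$. Choose a smooth concave $\omega$ with $\omega'=1$ on $[0,u_0]$ and $\omega'=0$ on $[u_0+1,\infty)$. Then $\tilde f=\omega\circ f$ is smooth and is constant outside a ball $\{\|Z\|_F\le R\}$. Also,

$$\mathcal L_w\tilde f\le\omega'(f)\,\Psi\le\Psi.$$

Itô's formula gives $\int_0^T\mathbb E\Psi(Z_t)\,dt\ge-2\|\tilde f\|_\infty$. Dividing by $T$ yields $V\ge N/(n+d+1)$.

**Part (i), chain.** We claim that one step $Z\to Z'$ satisfies

$$\mathbb E[\tilde f(Z')-\tilde f(Z)\mid Z,w]=\tfrac{\epsilon^2}2\mathcal L_w\tilde f(Z)+O(\epsilon^3),\tag{6}$$

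uniformly in $Z$ and $w$.

If $\|Z\|_F>R+1$, then $\tilde f$ changes only when the proposed increment has norm above one. This has probability $O(\epsilon^3)$.

Otherwise, the proposal $\theta_i+\epsilon\xi$ is accepted with probability

$$1+\epsilon\min\{0,-(w\cdot\theta_i)(w\cdot\xi)\}+O\big(\epsilon^2(1+|\xi|^4)\big).$$

Since $\mathbb E[\xi\min\{0,v\cdot\xi\}]=v/2$, the increment of particle $i$ has mean $-\frac{\epsilon^2}2ww^\top\theta_i+O(\epsilon^3)$. Its second moment matrix is $\epsilon^2I+O(\epsilon^3)$, and its third absolute moment is $O(\epsilon^3)$. The increments of different particles are conditionally independent, so Taylor's theorem gives (6).

Summing (6) over the steps shows that the lower limit of the averages of $\mathbb E\Psi$ is at least $-O(\epsilon)$. This is the claim.

**Part (ii).** The function $U=\|Z\|_{op}^2/2$ is convex. Wherever the top singular value is simple, $\nabla U=ww^\top Z$ for the leading eigenvector $w$. Choose $w$ measurably on the remaining null set.

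Start from $\mu\propto e^{-U}$. A measurable drift of linear growth has a weak solution obtained by Girsanov's theorem [16, Proposition 5.3.6]. In particular, $Z_t$ has a density.

To check that $\mu$ is invariant, mollify $U$ with a symmetric, compactly supported kernel. This gives smooth convex functions $U_\delta\ge U$, whose gradients have uniform linear growth and converge to $\nabla U$ almost everywhere. The Langevin diffusion for $U_\delta$ preserves $\mu_\delta\propto e^{-U_\delta}$, and $\mu_\delta\to\mu$ in total variation.

Let $Z^\delta$ be this diffusion, with the same noise and initial value as $Z$. The law of $Z_t^\delta$ tends to $\mu$. Monotonicity of $\nabla U_\delta$ gives

$$\|Z_t^\delta-Z_t\|_F\le\int_0^t\|\nabla U_\delta(Z_s)-\nabla U(Z_s)\|_F\,ds\to0\quad\text{almost surely}.$$

Thus $Z_t\sim\mu$.

The volume of a norm ball of radius $r$ is proportional to $r^N$, so $\|Z\|_{op}^2\sim\chi^2_N$ under $\mu$. Stationarity and (5) now give

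$$(n+d+1)\,\mathbb EF=\mathbb E\|Z\|_{op}^4=N(N+2).\qquad∎$$

### A.3 Proof of Theorem 2

**Reduction.** Multiply $Z$ on the right by an orthogonal matrix with first column $n^{-1/2}(1,\dots,1)^\top$. The new columns are $m=\sqrt n\,\bar\theta$ and $y_2,\dots,y_n$. With $W=ww^\top=mm^\top/|m|^2$, they satisfy

$$dm=-m\,dt+\sqrt2\,dB^1,\qquad dy_j=-Wy_j\,dt+\sqrt2\,dB^j.$$

The noises and the standard Gaussian initial values are independent. This proves the assertion about the mean.

Let $\Phi_{t,s}$ solve $\partial_t\Phi_{t,s}=-W_t\Phi_{t,s}$ with $\Phi_{s,s}=I$, and put $k(t)=\mathbb E\|\Phi_{t,0}\|_F^2$. The function $k$ is nonincreasing. Conditioning on the stationary process $m$ gives

$$\mathbb E|y_j(t)|^2=k(t)+2\int_0^tk(s)\,ds.$$

We show below that $J=\int_0^\infty k$ is finite. Then $k(t)\to0$, and the formula for $V$ holds with $\kappa_d=2J/d$.

**Variational formula.** Work in the space of functions $A(m)$ with values in the symmetric matrices, with $\langle A,A'\rangle=\mathbb E\operatorname{tr}(AA')$ for $m\sim\mathcal N(0,I)$. Define

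$$T_tA(m)=\mathbb E\big[\Phi_{t,0}^\top A(m_t)\Phi_{t,0}\mid m_0=m\big],\qquad \mathcal WA=WA+AW.$$

Let $P_t$ be the Ornstein–Uhlenbeck semigroup. The identity $\partial_s\Phi_{t,s}=\Phi_{t,s}W_s$ and the Markov property give

$$T_t=P_t-\int_0^tP_s\,\mathcal W\,T_{t-s}\,ds.$$

The operator $\mathcal W$ is bounded and self-adjoint. Hence $T_t$ is the self-adjoint semigroup associated with the nonnegative form

$$Q(A)=\mathbb E\|\nabla A\|^2+2\,\mathbb E|Aw|^2.$$

Since $k(t)=\langle I,T_tI\rangle$, the spectral theorem yields

$$J=\sup_{A\neq0}\frac{\langle I,A\rangle^2}{Q(A)},$$

where $A$ ranges over the form domain.

**Upper bound.** Write $\langle I,A\rangle=d\,\mathbb E[w^\top Aw]+\langle I-dW,A\rangle$. The function $I-dW$ is even and has mean zero, so its Hermite expansion starts at degree two. Its squared norm is $d^2-d$. The part of $A$ of degree at least two has squared norm at most $\frac12\mathbb E\|\nabla A\|^2$. Therefore

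$$|\langle I,A\rangle|\le d\sqrt{\mathbb E|Aw|^2}+\sqrt{\tfrac{d^2-d}2\,\mathbb E\|\nabla A\|^2}\le\sqrt{\big(d^2-\tfrac d2\big)Q(A)}.$$

This gives $\kappa_d\le2d-1$.

**Lower bound.** Take $A=\alpha I+\beta mm^\top$. Then

$$\mathbb E\|\nabla A\|^2=2\beta^2(d^2+d),\qquad \mathbb E|Aw|^2=(\alpha+\beta d)^2+2d\beta^2.$$

With $u=\alpha+\beta d$, we obtain

$$\langle I,A\rangle=d\big(u-(d-1)\beta\big),\qquad Q(A)=2u^2+2d(d+3)\beta^2.$$

Maximizing over $(u,\beta)$ gives

$$\kappa_d\ge d+\frac{(d-1)^2}{d+3}=2d-5+\frac{16}{d+3}.\qquad∎$$

## Appendix B: Gradient Identity

### B.1 Proof of Theorem 3

Put $f_\phi(x)=D_\phi(x)-D_\phi(x_{obs})$. We first verify the classical formula

$$\nabla_\phi R_\theta(\phi)=L_\phi(\theta)\int\nabla_\phi f_\phi\,d\nu_{\phi,\theta}.\tag{7}$$

Near a point of $\Gamma_\phi$, some $\partial_jf_\phi$ is nonzero. For $(\phi',y)$ near $(\phi,0)$, the set $\{f_{\phi'}=y\}$ is locally a $C^1$ graph $x_j=\zeta(\phi',y,x_{-j})$, with

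$$\nabla_\phi\zeta=-\frac{\nabla_\phi f}{\partial_jf},\qquad\partial_y\zeta=\frac1{\partial_jf},\qquad\frac{d\sigma}{|\nabla_xf|}=\frac{dx_{-j}}{|\partial_jf|}.$$

In $\mathbb P_\theta(f_{\phi'}(X)\ge y)$, integrate first over $x_j$ and differentiate the endpoint $\zeta$. The derivative in $y$ gives (2), and the derivative in $\phi'$ gives (7). In (N), a finite partition of unity combines the charts, and the part away from $\Gamma_\phi$ is locally constant. In (E), one chart suffices, and the exponential tail justifies differentiation under the integral.

Differentiating (2) in $\theta$ gives

$$\nabla G_\phi(\theta)=\int\big(s_\theta(x)-s_\theta(x_{obs})\big)\,d\nu_{\phi,\theta}.\tag{8}$$

Substituting $s_\theta=M\nabla_\phi D_\phi+r$ and applying (7) proves (3).

A second differentiation gives

$$\nabla^2G_\phi=\operatorname{Cov}_{\nu_{\phi,\theta}}(s_\theta)+\int\big(\nabla_\theta^2\ell(x,\theta)-\nabla^2_\theta\ell(x_{obs},\theta)\big)\,d\nu_{\phi,\theta}.$$

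In (N), this is bounded by compactness. In (E), it suffices to bound $\int|x|^2\,d\nu_{w,\theta}$ uniformly over unit vectors $w$ and $\theta\in\Theta$. The tail assumption bounds $\int_{\Gamma_w}|x|^2p\,d\sigma$ from above. The normalizer $L_w(\theta)$ is bounded from below, because $p$ is uniformly positive on a ball around $x_{obs}$ and every $\Gamma_w$ passes through its center. ∎

### B.2 Proof of Corollaries 1 and 2

In (E), the function $R_\theta$ is differentiable and is invariant under positive scaling of $w$. It therefore has a minimizer, which is stationary.

Take $M$ to be the transposed Jacobian of $\eta$. Then $r=-\nabla A(\theta)$ is constant in $x$, so (3) becomes

$$\nabla G_w(\theta)=\frac{M\,\nabla_wR_\theta(w)}{L_w(\theta)}.$$

The matrix $M$ is injective when it has rank $q$. This proves Corollary 1.

At a stationary $w$, Eq. (7) says that $\nu_{w,\theta}$ has mean $x_{obs}$, which is Dupin's theorem. By (2) and Jensen's inequality,

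$$G_w(\theta')-G_w(\theta)=\log\int e^{(\eta(\theta')-\eta(\theta))\cdot(x-x_{obs})}\,d\nu_{w,\theta}(x)\ge0.$$

By Taylor's theorem, this difference is at most $K|\theta'-\theta|^2/2$. This proves the upper bound and its accuracy. Exchanging $\theta$ and $\theta'$ gives the lower bound.

Every product in (4) is thus at least the true ratio. For $k$ equal steps along the segment, the product exceeds it by a factor of at most $e^{K|\theta'-\theta|^2/(2k)}$, which tends to one. ∎

### B.3 Proof of Proposition 2

Choose $v\ne0$ orthogonal to $w$, and define

$$\Lambda(\psi)=\int_{w\cdot x=w\cdot x_{obs}}v\cdot(x-x_{obs})\,\psi(x)\,d\sigma.$$

This functional is a nonzero singular measure. On $C_c^\infty$, it is therefore not a linear combination of the finitely many functionals

$$\int\psi\,dx,\qquad\int b'(w\cdot x+c)\,\psi\,dx,\qquad\int x_j\,b'(w\cdot x+c)\,\psi\,dx.$$

Hence some $\psi\in C_c^\infty$ is annihilated by all of these and has $\Lambda(\psi)\neq0$.

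Let $\varphi$ be the standard Gaussian density. For a suitable small $t$, the function $\rho=\varphi+t\psi$ is a positive density with $\Lambda(\rho)\ne0$. The gradients of $J_\rho$ and $J_\varphi$ agree at $(w,c)$, so this point remains a maximizer by concavity. The family generated by $\rho$ has type (E) on the unit ball. By (8), $v\cdot\nabla G_w(0)$ is a positive multiple of $\Lambda(\rho)$. ∎

## Appendix C: Proof of Theorem 4

The posterior density $\pi$ is bounded above and away from zero on $\Theta$. Let $P$ be the exact Metropolis kernel at step size $\epsilon=\epsilon_t$, with proposal density $q_\epsilon$ and acceptance probability $\alpha$. Inner products are taken in $L^2(\pi)$, and

$$\mathcal E(f)=\langle f,(I-P)f\rangle=\tfrac12\iint_{\Theta^2}\big(f(\theta')-f(\theta)\big)^2q_\epsilon(\theta'-\theta)\min\{\pi(\theta),\pi(\theta')\}\,d\theta\,d\theta'.$$

We first recall two standard facts about $P$.

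**Positivity.** As in [17], put $f_u=f1_{\{\pi>u\}}$, extended by zero outside $\Theta$. Dropping the rejection term gives

$$\langle f,Pf\rangle\ge\int_0^\infty\!\!\int f_u\,(q_\epsilon*f_u)\,d\theta\,du\ge0,$$

because $q_\epsilon$ has a positive Fourier transform.

**Spectral gap.** Split the segment from $\theta$ to $\theta'$ into $k=\lceil\operatorname{diam}\Theta/\epsilon\rceil$ equal pieces. The map from $(\theta,\theta')$ to the endpoints of one piece has Jacobian $k^{-d}$. Cauchy–Schwarz and the convexity of $\Theta$ give

$$\iint_{\Theta^2}\big(f(\theta')-f(\theta)\big)^2\le k^{d+2}\iint_{\Theta^2\cap\{|\theta'-\theta|\le\epsilon\}}\big(f(\theta')-f(\theta)\big)^2.$$

Since $q_\epsilon\ge c\epsilon^{-d}$ on the ball of radius $\epsilon$, we obtain $\mathcal E(f)\ge\gamma_t\operatorname{Var}_\pi f$ with $\gamma_t=c\epsilon_t^2$.

**Error of one step.** By the hypotheses and the Hessian bound of Theorem 3, the logarithms of the actual and exact acceptance probabilities differ by at most

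$$2\tau_t|\theta'-\theta|+\tfrac K2|\theta'-\theta|^2.$$

This quantity is bounded on $\Theta^2$. Average the actual acceptance probability over the past and the training, conditionally on $\theta_t=\theta$. The result has the form $\alpha(1+e_t)$, where

$$|e_t(\theta,\theta')|\le C\big(\tau_t|\theta'-\theta|+|\theta'-\theta|^2\big).$$

Consequently,

$$\sup_\theta\int_\Theta q_\epsilon\,\alpha\,e_t^2\,d\theta'\le\delta_t^2:=C\epsilon_t^2(\tau_t+\epsilon_t)^2.$$

**Recursion.** Let $h_t=d\mu_t/d\pi$, which is bounded for each $t$ by induction. Put $g_t=h_t-1$ and $\chi_t=\|g_t\|^2$. For bounded $f$,

$$\langle h_{t+1},f\rangle=\langle h_t,Pf\rangle+\iint h_t(\theta)\,\pi(\theta)\,q_\epsilon\,\alpha\,e_t\,\big(f(\theta')-f(\theta)\big)\,d\theta\,d\theta'.$$

By Cauchy–Schwarz, the last term is at most

$$\delta_t\|h_t\|\sqrt{2\mathcal E(f)}\le\delta_t^2(1+\chi_t)+\tfrac12\mathcal E(f).$$

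Now take $f=g_{t+1}$, so that $\langle h_{t+1},f\rangle=\chi_{t+1}$. The positivity of $P$ gives

$$\langle h_t,Pg_{t+1}\rangle=\langle g_t,Pg_{t+1}\rangle\le\tfrac12\big(\chi_t-\mathcal E(g_t)\big)+\tfrac12\big(\chi_{t+1}-\mathcal E(g_{t+1})\big).$$

The terms $\mathcal E(g_{t+1})$ cancel, and the spectral gap leaves

$$\chi_{t+1}\le(1-\gamma_t+2\delta_t^2)\,\chi_t+2\delta_t^2.$$

When $\tau_t+\epsilon_t$ is below a fixed constant, we have $2\delta_t^2\le\gamma_t/2$. In that case,

$$\chi_{t+1}\le\big(1-\tfrac{\gamma_t}2\big)\chi_t+\tfrac{\gamma_t}2\,C(\tau_t+\epsilon_t)^2.\tag{9}$$

Finally, $\chi_0\le C$ and $\|\mu_t-\pi\|_{TV}\le\sqrt{\chi_t}$. Iterating (9) proves (i) for small $\tau+\epsilon$, and otherwise (i) holds after enlarging $C$. In case (ii), Eq. (9) holds for all large $t$, and $\sum_t\gamma_t=\infty$ forces $\chi_t\to0$. The last assertion of the theorem is Corollary 1. ∎
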